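\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Online Policies for Energy Harvesting Sensors with Arbitrary Arrivals under Refill Time Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a sensor that sends unit-energy status updates over an error-free, zero-delay link and stores harvested energy in a battery of integer size $B$. Energy may arrive in arbitrary real amounts and with arbitrary memory. The sensor knows only a bound on the {\it refill time}, the time needed to harvest $B$ more units. We first suppose that the conditional mean of the refill time, given the past, never exceeds a known constant. We show that Poisson full recharges are then {\it exactly least favorable} for the long term average age of information, and that the multi threshold policy of Arafa, Yang and Ulukus, restarted whenever the battery fills up, is {\it exactly minimax}. This holds for every $B$, and extends to continuous, strictly increasing, unbounded age penalties under a growth condition. We then suppose only that the tail of the refill time is bounded by a function $G$ satisfying mild regularity conditions. With $-p$ the derivative of the greatest convex minorant of $G$, the minimax average age is at most $(\int\sqrt p)^2/(2B)$ for every $B$, and is asymptotic to this value as $B\to\infty$ whenever the integral is finite. For the same class of arrivals we solve the maximin power control problem exactly, for smooth strictly concave utilities such as the Gaussian channel rate: renewal full recharges are least favorable, and the optimal policy is water-filling.
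\end{abstract}

\section{Introduction}

A sensor powered by harvested energy reports on a physical process to a destination. Its battery is finite, and it learns of energy only when the energy arrives. It must time its reports so as to keep the age of information, i.e., the time since the latest report, small on average. Natural energy sources deliver irregular amounts, are correlated over time, and rarely come with a full statistical description. We ask what age can be guaranteed for such sources, and by which policy.

Age minimization with harvested energy was introduced in \cite{yates,bacinoglu15}; see \cite{survey} for a survey. Threshold policies were proved optimal for a unit battery in \cite{wu}. Reference \cite{ayu} found the optimal thresholds for every battery size under {\it random battery recharges}, where each arrival of a Poisson process fills the battery. Poisson arrivals of single units were treated in \cite{ayup,bacinoglu19}. These finite-battery solutions all rely on memoryless arrivals of one known size. Arbitrary arrival sequences have been studied through competitive analysis \cite{gomez,lin}, which compares an online policy with an offline one.

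The full recharge model comes from power control, where it serves as a worst case. A policy designed for Bernoulli recharges \cite{dong} was adapted to all independent and identically distributed (i.i.d.) arrivals in \cite{sno}. Reference \cite{so} showed that, among i.i.d. arrivals with a given mean after clipping at the battery size, Bernoulli recharges are the worst for the fixed fraction policy. This was extended to general utilities in \cite{abu}, and \cite{yangchen} found the exact maximin policy for that class. Near-optimal policies for block i.i.d. arrivals appear in \cite{block}.

The closest works to this one are \cite{ayu,sno,yangchen}. From \cite{ayu} we take the epochs and the threshold recursion for linear age. From \cite{sno} we take the idea of restarting a fixed spending schedule whenever the battery is full, which is used there to come within $1.8$ bits of the optimal throughput under i.i.d. arrivals. The saddle point formulation follows \cite{yangchen}. We know of no earlier saddle point result of this kind for age, even with i.i.d. arrivals, or for power control with arrivals that have memory.

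In this work, we show that full recharges are a worst case among energy processes with arbitrary amounts and arbitrary memory. The quantity to hold fixed is the {\it refill time} $\rho$, the time needed to harvest one battery's worth of energy. The clipped mean cannot play this role for age, as we show by example. Our results are the following.
\begin{itemize}
\item If the conditional mean of $\rho$ given the past is always at most $\theta$, then Poisson recharges of rate $1/\theta$ and the restarted policy of \cite{ayu} form an exact saddle point for every battery size $B$ (Theorem~\ref{thm_mean}). The age computed in \cite{ayu} for one process is therefore the best possible guarantee for this entire class. The theorem also covers nonlinear penalties under a growth condition.
\item If only a regular tail bound on $\rho$ is known, we give a policy with an explicit guarantee on the average age for every $B$. A renewal process of full recharges shows that the guarantee is asymptotically exact as $B\to\infty$ (Theorem~\ref{thm_tail}).
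\item For every process with stationary increments, the optimal average age lies between $\E[\rho]/(4B-1)$ and $\pi\sqrt{\E[\rho^2]}/(2B)$, and the constant $\pi/2$ is the best possible (Theorem~\ref{thm_stat}).
\item For power control with a smooth strictly concave utility under a regular tail bound, the same renewal process and a water-filling policy form an exact saddle point (Theorem~\ref{thm_power}). The class of arrivals differs from that of \cite{yangchen}, so neither result contains the other.
\end{itemize}

\section{System Model and Problem Formulation}

Let $A(t)$ be the energy harvested up to time $t$. It is a finite, nondecreasing, right-continuous random process with $A(0)=0$, and we write $A(s,t]\triangleq A(t)-A(s)$. Both jumps and continuous inflow are allowed. The battery has integer size $B\geq1$ and is full at time $0$. An update costs one unit and is delivered at once and without error. Energy arriving at time $t$ is stored first, with any excess lost, and can then be used at time $t$. Thus, if $\mathcal E(s)$ is the battery level after all events at time $s$, and no update is sent in $(s,t)$, the energy available at time $t$ is
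\begin{align}
\min\left\{\mathcal E(s)+A(s,t],\,B\right\}.
\end{align}
An update can be sent only if at least one unit is available.

An online policy ${\bm s}$ is a rule that chooses update times $s_1\leq s_2\leq\dots$ causally, from the observed part of $A$ and an independent random seed, and that is feasible on every energy path. We denote the history up to time $t$, including the seed, by $\mathcal H_t$. This filtration is taken to be complete and right-continuous, and the $s_i$ are stopping times.

The age $a(t)$ is the time since the latest update, with $a(0)=0$. A {\it penalty} is a continuous, strictly increasing, unbounded function $g$ with $g(0)=0$. The cost of a policy is
\begin{align}
\bar r({\bm s},A)\triangleq\limsup_{T\to\infty}\frac1T\,\E\left[\int_0^Tg(a(t))\,dt\right].
\end{align}
We take $g(a)=a$ everywhere except in Section~\ref{sec_mean}.

The refill time at $t$ is
\begin{align}
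\rho_t\triangleq\inf\left\{x>0:\ A(t,t+x]\geq B\right\}.
\end{align}
It depends only on the energy source and on $B$. By right-continuity, $\rho_t>x$ if and only if $A(t,t+x]<B$. We consider two classes of processes:
\begin{align}
\mathcal M(\theta)&\triangleq\left\{A:\ \E[\rho_t\,|\,\mathcal H_t]\leq\theta\ \text{ a.s., for all }t\geq0\right\}, \label{eq_M}\\
\mathcal D(G)&\triangleq\left\{A:\ \Prob(\rho_t>x)\leq G(x)\ \text{ for all }t,x\geq0\right\}.
\end{align}
Neither class requires independence, stationarity or a Markov structure. The bound in (\ref{eq_M}) also holds at every finite stopping time $\sigma$. Indeed, $t+\rho_t$ is nondecreasing in $t$, so rounding $\sigma$ up to a grid of mesh $\delta$ gives $\E[\rho_\sigma|\mathcal H_\sigma]\leq\theta+\delta$ for every $\delta>0$.

For a class $\mathcal C$, we wish to find
\begin{align}
V_-(\mathcal C)\triangleq\sup_{A\in\mathcal C}\,\inf_{\bm s}\ \bar r({\bm s},A),\qquad
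V_+(\mathcal C)\triangleq\inf_{\bm s}\,\sup_{A\in\mathcal C}\ \bar r({\bm s},A).
\end{align}
In $V_-$ the sensor knows the law of $A$, and in $V_+$ it knows only the class. Clearly $V_-\leq V_+$.

\section{Unit-Sized Battery}

We use the case $B=1$ to explain the choice of classes and the main difficulty. For Poisson full recharges of rate $1$, it is optimal to update as soon as the battery is full and the age is at least $\lambda_1\approx0.9012$, the root of $e^{-\lambda}=\frac12\lambda^2$. The resulting average age is $\lambda_1$ \cite{wu}.

By analogy with \cite{so,yangchen}, one might expect this process to be the worst among memoryless arrivals with the same clipped mean. This is false. Let packets of size $0.95$ arrive as a Poisson process of rate $1/0.95$. Every update after the first needs two new packets, so the number $n$ of updates in $[0,T]$ satisfies $\E[n]\leq1+T/1.9$. The area under the age curve is at least $T^2/(2(n+1))$. By Jensen's inequality, every policy has average age at least $0.95>\lambda_1$.

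Now fix the refill time instead, and apply the same threshold policy to any $A\in\mathcal M(1)$. Let $\tau$ be the time from an update until the battery is full, and let $m(x)\triangleq\E[(\tau-x)^+]$. Condition (\ref{eq_M}) gives $m(x)\leq\Prob(\tau>x)=-m'(x)$, and hence $m(x)\leq e^{-x}$. This is a classical step in reliability theory \cite{barlow}. The inter-update time $\ell=\max\{\tau,\lambda_1\}$ then satisfies
\begin{align}
\E\left[\tfrac12\ell^2-\lambda_1\ell\right]=\int_{\lambda_1}^\infty m(x)\,dx-\tfrac12\lambda_1^2\leq e^{-\lambda_1}-\tfrac12\lambda_1^2=0.
\end{align}
The expected area between two updates is thus at most $\lambda_1$ times the expected time between them.

This calculation works because $\frac12\ell^2-\lambda_1\ell$ is a convex nondecreasing function of $\tau$. For $B\geq2$ the corresponding function jumps down at each intermediate update, so it is neither convex nor monotone. In the next section we replace convexity by an exact identity.

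\section{The General Case}

We use the following {\it restart policies}, specified by thresholds $f_1,\dots,f_{B-1}>0$ and $f_B\geq0$, with $f_0\triangleq\infty$. The sensor updates at time $l_0=0$. The $i$th {\it epoch} begins at $l_{i-1}$, with age $0$ and exactly $B-1$ units in the battery, and proceeds as follows.
\begin{enumerate}
\item A counter $j$ is set to $B-1$. As long as the battery has not become full, the sensor updates whenever the age reaches $f_j$, and then lowers $j$ by one.
\item At the first time $l_{i-1}+\tau_i$ at which the battery is full, this schedule is abandoned. Fullness is checked before any update due at the same time.
\item The sensor then updates as soon as the age is at least $f_B$. The time of this update is $l_i$, and it starts the next epoch.
\end{enumerate}
Under full recharges the counter equals the battery level, and this is the multi threshold policy of \cite{ayu}. Under other arrivals, the sensor ignores incoming energy until the battery is full.

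\begin{lemma}\label{lem_restart}
A restart policy is feasible on every energy path. In an epoch that starts at $l$ and fills the battery at $l+\tau$,
\begin{align}\label{eq_restart}
A(l,l+x]<B\quad\text{for all }0\leq x<\tau.
\end{align}
In particular, $l+\tau\leq t+\rho_t$ for every $t\geq l$.
\end{lemma}

\begin{Proof}
No energy is lost before the battery becomes full. For $0<x\leq\tau$, the energy available at $l+x$ is therefore $\min\{j+A(l,l+x],B\}$, where $j\geq0$ is the counter just before $l+x$. An update is scheduled only when $j\geq1$, so it is feasible. If $A(l,l+x]\geq B$ the battery is full, which gives (\ref{eq_restart}) and $l+\tau\leq l+\rho_l\leq t+\rho_t$. Finally, right-continuity of $A$ shows that $\tau>0$ and that the first full time is attained when finite. Each completed epoch absorbs at least one unit of harvest, so only finitely many epochs start in a bounded interval.
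\end{Proof}

\subsection{Bounded Conditional Mean}\label{sec_mean}

We measure time in units of $\theta$, which replaces $g(a)$ by $g(\theta a)$, and so assume $\theta=1$. Let $X$ and $X'$ be independent unit-mean exponential random variables. We assume the growth condition
\begin{align}\label{eq_growth}
\E[g(X+X')]=\int_0^\infty t\,g(t)\,e^{-t}\,dt<\infty.
\end{align}
For a parameter $\lambda\geq0$, define
\begin{align}
\kappa(a)&\triangleq\left(g(a)-\lambda\right)^+,\qquad c\triangleq\int_0^\infty\left(\lambda-g(a)\right)^+da,\\
y_0&\triangleq\infty,\qquad y_{j+1}\triangleq\E\left[\min\{\kappa(X),y_j\}\right]-c. \label{eq_rec}
\end{align}
By induction, each $y_j$ with $j\geq1$ is continuous and strictly decreasing in $\lambda$, and is positive at $\lambda=0$. Also $y_{j+1}\leq y_j-c$, and $y_1\leq\E[g(X)]-c\to-\infty$ as $\lambda\to\infty$. Hence there is a unique $\lambda_B>0$ at which $y_B=0$. From now on $\lambda=\lambda_B$, so that $y_1>\dots>y_B=0$. We choose the thresholds
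\begin{align}\label{eq_thr}
f_j\triangleq g^{-1}(\lambda+y_j),\qquad1\leq j\leq B.
\end{align}
For $g(a)=a$, these equations read
\begin{align}\label{eq_linear}
f_1=\lambda+e^{-\lambda}-\tfrac12\lambda^2,\qquad f_{j+1}=f_1-e^{-f_j},\qquad f_B=\lambda,
\end{align}
which is the recursion of \cite{ayu}. We can now state the main result.

\begin{theorem}\label{thm_mean}
For every $B\geq1$ and every penalty satisfying (\ref{eq_growth}),
\begin{align}
V_-(\mathcal M(1))=V_+(\mathcal M(1))=\lambda_B.
\end{align}
The restart policy with thresholds (\ref{eq_thr}) satisfies, for every $A\in\mathcal M(1)$ and every $T$,
\begin{align}\label{eq_finite}
\E\left[\int_0^Tg(a(t))\,dt\right]\leq\lambda_B\,(T+1+f_B).
\end{align}
Unit-rate Poisson full recharges belong to $\mathcal M(1)$, and under them every online policy has cost at least $\lambda_B$.
\end{theorem}

\begin{Proof}
For $0\leq j\leq B$, let
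\begin{align}
D_j(a)\triangleq\E\left[\min\{\kappa(a+X),y_j\}\right]=e^a\int_a^\infty e^{-s}\min\{\kappa(s),y_j\}\,ds.
\end{align}
Each $D_j$ is nonnegative and nondecreasing, $D_B\equiv0$, and
\begin{align}\label{eq_ode}
D_j'(a)=D_j(a)-\min\{\kappa(a),y_j\}.
\end{align}
For $1\leq j\leq B$, the relation $\kappa(f_j)=y_j$ and the recursion (\ref{eq_rec}) give
\begin{align}\label{eq_jump}
D_j(a)\leq y_j,\qquad D_j(f_j)=y_j,\qquad D_{j-1}(0)=y_j+c.
\end{align}

{\it An identity for one epoch.} Let $j(x)$ and $\alpha(x)$ be the counter and the age $x$ time units into an epoch in which the battery never fills. These are deterministic right-continuous functions. Put
\begin{align}
D(x)\triangleq D_{j(x)}(\alpha(x))\quad\text{for }x\geq0,\qquad D(x)\triangleq0\quad\text{for }x<0.
\end{align}
By (\ref{eq_jump}), $D$ jumps up by exactly $c$ at each scheduled update. Since $y_B=0$, it also jumps by $c$ at $x=0$. Between updates, $D$ is nondecreasing and $\alpha(x)\leq f_{j(x)}$, so (\ref{eq_ode}) gives $D'=D-\kappa(\alpha)$. Thus $dD$ is a {\it nonnegative} measure on $[0,\infty)$.

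Consider an epoch in which the battery fills after a finite time $\tau$, and let $C$ be the integral of $g(a(t))-\lambda$ over this epoch. Let $n\leq B$ be the number of updates at offsets in $[0,\tau)$, including the one at offset $0$. The epoch consists of $n$ inter-update intervals, each of length at least $f_B=g^{-1}(\lambda)$. On each of them, the negative part of $g-\lambda$ integrates to exactly $c$. The positive part $\kappa$ vanishes during any wait after $\tau$. Therefore
\begin{align}
C=\int_0^\tau\kappa(\alpha(x))\,dx-nc,\qquad
D(\tau^-)=nc+\int_0^\tau\big(D(x)-\kappa(\alpha(x))\big)\,dx.
\end{align}
Adding the two equations and applying Fubini's theorem, we obtain
\begin{align}\label{eq_identity}
C=\int_0^\tau D(x)\,dx-D(\tau^-)=\int_{[0,\tau)}(\tau-x-1)\,dD(x).
\end{align}

{\it Achievability.} Let $A\in\mathcal M(1)$. By Lemma~\ref{lem_restart}, all epochs are a.s. finite. Fix $i$ and $T$, write $l=l_{i-1}$ and $\tau=\tau_i$, and set
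\begin{align}
m(x)\triangleq\E\left[(\tau-x)^+\,\mathbf 1_{l\leq T}\right],\qquad q(x)\triangleq\Prob(\tau>x,\ l\leq T).
\end{align}
The event $\{\tau>x,\,l\leq T\}$ belongs to $\mathcal H_{l+x}$, and on it $\tau-x\leq\rho_{l+x}$ by Lemma~\ref{lem_restart}. Applying (\ref{eq_M}) at the stopping time $l+x$ gives
\begin{align}\label{eq_mq}
m(x)\leq q(x)\quad\text{for all }x\geq0.
\end{align}
Since $m(x)=\int_x^\infty q$ and $m(0)\leq1$, it follows that $m(x)\leq e^{-x}$. As $D(x)\leq\E[g(x+X)]$, condition (\ref{eq_growth}) yields $\int m\,dD\leq\int_0^\infty e^{-x}D(x)\,dx<\infty$. We may therefore take expectations in (\ref{eq_identity}), and by (\ref{eq_mq}) the $i$th epoch satisfies
\begin{align}\label{eq_neg}
\E\left[C_i\,\mathbf 1_{l_{i-1}\leq T}\right]=\int_{[0,\infty)}\big(m(x)-q(x)\big)\,dD(x)\leq0.
\end{align}
Let $N$ be the number of epochs that start in $[0,T]$. Then $N\leq1+T/f_B$, and Lemma~\ref{lem_restart} gives $l_N\leq T+\rho_T+f_B$. Since $g\geq0$,
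\begin{align}
\int_0^Tg(a(t))\,dt\leq\sum_{i\geq1}C_i\,\mathbf 1_{l_{i-1}\leq T}+\lambda\,l_N.
\end{align}
Taking expectations and using (\ref{eq_neg}) proves (\ref{eq_finite}).

{\it Converse.} Let $B$ units arrive at each point $t_i$ of a unit-rate Poisson process. Given $\mathcal H_t$, the refill time is exponential with mean $1$, so this process is in $\mathcal M(1)$. Take any online policy. The battery level is always an integer, and we define
\begin{align}
h(j,a)\triangleq D_j(a)-\int_a^\infty\left(\lambda-g(s)\right)^+ds.
\end{align}
The process $h(\mathcal E(t),a(t))$ starts from $h(B,0)=-c$ and changes in three ways. An update cannot decrease it, because $h(j-1,0)=y_j\geq h(j,a)$ by (\ref{eq_jump}). A recharge changes it by $-D_j(a)$. Between events, (\ref{eq_ode}) shows that its derivative is at least $D_j(a)+\lambda-g(a)$. Hence
\begin{align}
h(\mathcal E(T),a(T))+c\geq\lambda T-\int_0^Tg(a(t))\,dt+\int_0^TD_{\mathcal E(t)}(a(t))\,dt-\sum_{t_i\leq T}D_{\mathcal E(t_i^-)}(a(t_i^-)).
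\end{align}
The process $D_{\mathcal E(t^-)}(a(t^-))$ is predictable and bounded on $[0,T]$. By the compensation formula for the Poisson process, the last two terms cancel in expectation.

It remains to bound the left side. If $\mathcal E(T)\geq1$, then $h\leq y_1$. If $\mathcal E(T)=0$, the sensor has updated since the last recharge, counting time $0$ as a recharge. In that case $a(T)$ is at most the time since that recharge, which is stochastically smaller than $X'$. Thus $\E[h(\mathcal E(T),a(T))]\leq y_1+\E[g(X+X')]$ for all $T$. Dividing by $T$ and letting $T\to\infty$ gives $\bar r\geq\lambda$. Together with (\ref{eq_finite}), this shows $\lambda\leq V_-\leq V_+\leq\lambda$.
\end{Proof}

Identity (\ref{eq_identity}) explains the theorem. The excess cost of an epoch is a nonnegative mixture of terms of the form ``remaining time until the battery is full, minus one.'' Each term has mean zero under Poisson recharges, and mean at most zero under every other process in the class. For linear age, the converse was proved in \cite{ayu} among policies with a bounded second moment of the inter-update times. The argument above removes this restriction.

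In the original time units, the minimax average age over $\mathcal M(\theta)$ is $\theta\lambda_B$ and the thresholds are $\theta f_j$, with $\lambda_B$ and $f_j$ given by (\ref{eq_linear}).

\subsection{Bounded Tail}

For some sources, a long drought predicts an even longer one, and (\ref{eq_M}) holds for no finite $\theta$. We therefore turn to $\mathcal D(G)$, which involves no conditioning on the past.

We call $G:[0,\infty)\to[0,1]$ {\it regular} if it is nonincreasing and right-continuous, tends to $0$, and satisfies $G(x)\geq1-Kx$ for some finite $K$. By Markov's inequality, the refill time of any process with stationary increments and finite mean has a tail satisfying the last condition. Let $\hat G$ be the greatest convex minorant of a regular $G$. Since $(1-Kx)^+\leq\hat G(x)\leq G(x)$, we can write
\begin{align}
\hat G(x)=\int_x^\infty p(z)\,dz,
\end{align}
where $p$ is a bounded nonincreasing probability density. We take $p$ left-continuous, with $p(0)=p(0^+)$.

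Let $A^*$ deliver $B$ units at each point of a stationary renewal process whose gaps exceed $x$ with probability $p(x^+)/p(0)$. The mean gap is $1/p(0)$, so the expected number of recharges in $(0,T]$ is $p(0)T$. The time from any fixed instant to the next recharge has density $p$. Hence $\Prob(\rho_t>x)=\hat G(x)\leq G(x)$, and $A^*\in\mathcal D(G)$.

We need two lemmas. The first turns a continuous spending profile into a schedule of whole updates at no loss. Let $u\geq0$ be bounded and nonincreasing, with $\int_0^\infty u=B$. Define $0=z_0<z_1<\dots<z_{B-1}$ by $\int_0^{z_n}u=n$. The {\it $u$-policy} is the restart policy with $f_{B-n}=z_n-z_{n-1}$ for $1\leq n\leq B-1$, and $f_B=0$. It updates at offsets $z_n$, and starts a new epoch the moment the battery is full.

\begin{lemma}\label{lem_profile}
Let $Z_t$ be the time since the start of the current epoch of the $u$-policy. On every energy path,
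\begin{align}\label{eq_path}
\int_0^Ta(t)\,dt\leq\int_0^T\frac{dt}{2u(Z_t)}.
\end{align}
If $A\in\mathcal D(G)$, for any function $G$, then $\Prob(Z_t>x)\leq G(x)$ for all $t,x\geq0$.
\end{lemma}

\begin{Proof}
The updates cut $[0,T]$ into intervals. On each such interval $I$ we have $\int_Iu(Z_t)\,dt\leq1$. This includes an interval that begins at offset $z_{B-1}$, because $\int_{z_{B-1}}^\infty u=1$. By the Cauchy--Schwarz inequality, $|I|^2\leq\int_Idt/u(Z_t)$. The area under the age curve on $I$ is $|I|^2/2$, and summing gives (\ref{eq_path}). If $Z_t>x$, then $t>x$ and $A(t-x,t]<B$ by (\ref{eq_restart}). This means $\rho_{t-x}>x$, which has probability at most $G(x)$.
\end{Proof}

The second lemma shows why only $\hat G$ matters. It is a form of the ironing argument of \cite{myerson}.

\begin{lemma}\label{lem_iron}
Let $G$ be regular, and let $Z\geq0$ satisfy $\Prob(Z>x)\leq G(x)$ for all $x\geq0$. If $Y$ has density $p$, then $p(Z)$ is stochastically at least as large as $p(Y)$.
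\end{lemma}

\begin{Proof}
We show that $\Prob(p(Z)<w)\leq\Prob(p(Y)<w)$ for every $w>0$. If $p<w$ on all of $(0,\infty)$, the right side is $1$. Otherwise, left-continuity gives $\{p<w\}=(x_w,\infty)$ for some $x_w\in(0,\infty)$.

Suppose that $G(x_w)>\hat G(x_w)$. Since $G$ is lower semicontinuous and $\hat G$ is continuous, a sufficiently short chord of $\hat G$ around $x_w$ lies below $G$. By maximality, $\hat G$ coincides with this chord. Then $p$ is constant near $x_w$, which contradicts the definition of $x_w$. So $G(x_w)=\hat G(x_w)$, and $\Prob(Z>x_w)\leq\hat G(x_w)=\Prob(Y>x_w)$.
\end{Proof}

\begin{theorem}\label{thm_tail}
Let $G$ be regular and let $S\triangleq\int_0^\infty\sqrt{p(x)}\,dx$. For every $B\geq1$ and every $L>0$ with $p(L)>0$, the average age satisfies
\begin{align}\label{eq_tail}
\frac{\left(\int_0^L\sqrt{p(x)}\,dx\right)^2}{2\left(B+1+\frac14\ln\frac{p(0)}{p(L)}\right)}
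\leq\inf_{\bm s}\bar r({\bm s},A^*)\leq V_-(\mathcal D(G))\leq V_+(\mathcal D(G))\leq\frac{S^2}{2B}.
\end{align}
If $S<\infty$, the $u$-policy with $u=B\sqrt p/S$ guarantees the upper bound. For fixed $G$, and whether or not $S$ is finite,
\begin{align}\label{eq_limit}
\lim_{B\to\infty}B\,V_-(\mathcal D(G))=\lim_{B\to\infty}B\,V_+(\mathcal D(G))=\frac{S^2}{2}.
\end{align}
\end{theorem}

\begin{Proof}
Let $S<\infty$ and $A\in\mathcal D(G)$. By Lemmas~\ref{lem_profile} and~\ref{lem_iron}, for every $t$,
\begin{align}
\E\left[\frac1{2u(Z_t)}\right]=\frac S{2B}\,\E\left[\frac1{\sqrt{p(Z_t)}}\right]\leq\frac S{2B}\,\E\left[\frac1{\sqrt{p(Y)}}\right]=\frac{S^2}{2B}.
\end{align}
With (\ref{eq_path}), this proves the upper bound.

Now run any online policy on $A^*$. At a recharge time, call the {\it plan} what the policy would do if no more energy ever arrived. The plan is determined by the history, spends at most $B$ units, and is followed until the next recharge. The gap to that recharge is independent of the history.

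The plan cuts the offsets $[0,L]$ into at most $B+1$ intervals $I=[z,z']$, and the age at an interior offset $x$ of $I$ is at least $x-z$. Put $c_I\triangleq\int_I(x-z)p(x)\,dx$. The conditional expected area under the age curve, up to offset $L$ or the next recharge if earlier, is at least $\sum_Ic_I/p(0)$. There are $p(0)(T-L)$ recharges in $(0,T-L]$ on average. It therefore suffices to show that $\sum_Ic_I$ is at least the left side of (\ref{eq_tail}) for every plan.

Fix $I$, and let $w_0=\sqrt{p(z')}$ and $w_1=\sqrt{p(z)}$. The set $\{x\in I:\sqrt{p(x)}>w\}$ is an initial segment of $I$. Call its length $\xi(w)$, and note that $\xi(w)=|I|$ for $w<w_0$. By Fubini's theorem,
\begin{align}
\int_I\sqrt p=\int_0^{w_1}\xi(w)\,dw,\qquad
2c_I=\int_0^{w_1}2w\,\xi(w)^2\,dw=\int_0^{w_0}w_0\,\xi(w)^2\,dw+\int_{w_0}^{w_1}2w\,\xi(w)^2\,dw.
\end{align}
The Cauchy--Schwarz inequality, with weight $w_0$ on $[0,w_0]$ and $2w$ on $[w_0,w_1]$, gives
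\begin{align}
\left(\int_I\sqrt p\right)^2\leq2c_I\left(1+\int_{w_0}^{w_1}\frac{dw}{2w}\right)=2c_I\left(1+\frac14\ln\frac{p(z)}{p(z')}\right).
\end{align}
We take square roots, sum over $I$, and apply Cauchy--Schwarz once more. The logarithms telescope, so
\begin{align}
\left(\int_0^L\sqrt p\right)^2\leq2\left(B+1+\frac14\ln\frac{p(0)}{p(L)}\right)\sum_Ic_I.
\end{align}
This proves (\ref{eq_tail}). To get (\ref{eq_limit}), multiply by $B$, let $B\to\infty$, and then let $L$ increase to the end of the support of $p$.
\end{Proof}

The constant $S^2$ is the exponential of the R\'enyi entropy of order $1/2$ of $p$. Square-root profiles are familiar from the inspection of systems with a known failure time distribution \cite{keller}. Theorem~\ref{thm_tail} shows that one such profile serves every energy process in $\mathcal D(G)$. It also shows that an age of order $1/B$ can be guaranteed on this class if and only if $S<\infty$.

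For $G(x)=e^{-x}$, the process $A^*$ consists of Poisson recharges and $S=2$. The values in (\ref{eq_linear}) therefore satisfy
\begin{align}\label{eq_two}
\lambda_B\leq\frac2B,\qquad\lim_{B\to\infty}B\lambda_B=2.
\end{align}

\subsection{Bounds for a Given Stationary Source}

The refill time also bounds the optimal age of an individual process from both sides. Define the length of the current drought by
\begin{align}\label{eq_W}
W_t\triangleq\sup\left\{x\in[0,t]:\ A(t-x,t]<B\right\}.
\end{align}

\begin{theorem}\label{thm_stat}
Let $A$ have stationary increments, and let $\rho=\rho_0$. The optimal average age satisfies
\begin{align}
\frac{\E[\rho]}{4B-1}\leq\inf_{\bm s}\bar r({\bm s},A)\leq\frac\pi2\cdot\frac{\sqrt{\E[\rho^2]}}{B}.
\end{align}
The lower bound holds for offline policies as well. No constant smaller than $\pi/2$ is valid for all $A$ and $B$.
\end{theorem}

\begin{Proof}
For the upper bound, assume $\sigma^2\triangleq\E[\rho^2]<\infty$ and take $u(x)=2B\sigma/(\pi(\sigma^2+x^2))$. Lemma~\ref{lem_profile}, with $G$ the tail of $\rho$, gives $\E[Z_t^2]\leq\sigma^2$. Hence
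\begin{align}
\E\left[\frac1{2u(Z_t)}\right]=\frac{\pi\left(\sigma^2+\E[Z_t^2]\right)}{4B\sigma}\leq\frac{\pi\sigma}{2B}.
\end{align}
For sharpness, take $A^*$ with $p(x)=\frac4\pi(1+x^2)^{-2}$, the extremal case of Carlson's inequality \cite{carlson}. Here $\sigma=1$ and $S^2=\pi$, so by (\ref{eq_tail}) the optimal age is asymptotic to $\pi/(2B)$.

For the lower bound, take any feasible schedule and set $s_n=0$ for $n\leq0$. Any $2B$ consecutive updates require at least $B$ units to be harvested after the first of them and no later than the last. Hence $W_t\leq t-s_{n-2B+1}$ for $t\in[s_n,s_{n+1})$; for $n<2B$ this just says $W_t\leq t$. Let $x_1,x_2,\dots$ be the lengths of the intervals into which the updates cut $[0,T]$, with $x_n=0$ for $n\leq0$. Then
\begin{align}
\int_0^TW_t\,dt\leq\sum_n\left(\frac12x_n^2+x_n\sum_{k=1}^{2B-1}x_{n-k}\right)\leq\left(2B-\frac12\right)\sum_nx_n^2=(4B-1)\int_0^Ta(t)\,dt.
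\end{align}
By stationarity, $\E[W_t]=\int_0^t\Prob(\rho>x)\,dx\to\E[\rho]$, which completes the proof.
\end{Proof}

If $A$ has stationary independent increments and is not identically zero, then $A\in\mathcal M(\E[\rho])$. By (\ref{eq_two}) and Theorem~\ref{thm_stat}, the policy of Theorem~\ref{thm_mean} is then within a factor of $8$ of the offline optimum, although it uses only the number $\E[\rho]$. For sources with memory, the unconditional mean alone does not give an age of order $1/B$. For example, $p(x)\propto(e+x)^{-2}\ln^{-2}(e+x)$ has a finite mean but $S=\infty$.

\section{Online Power Control}

The gap in (\ref{eq_tail}) at finite $B$ disappears when energy can be spent continuously. Let $B$ be any positive number, and let a transmitter choose a power $v(t)\geq0$ causally. Its battery never goes negative if and only if
\begin{align}\label{eq_causal}
\int_s^tv(r)\,dr\leq B+A(s,t]\quad\text{for all }0\leq s<t.
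\end{align}
Its throughput is $\liminf_{T\to\infty}\frac1T\E[\int_0^TU(v(t))\,dt]$. We assume that the utility $U$ is increasing, strictly concave and continuously differentiable on $[0,\infty)$, with $U(0)=0$ and $U'(\infty)=0$.

For a regular $G$, define the water-filling profile
\begin{align}\label{eq_wf}
u(x)\triangleq\arg\max_{w\geq0}\left\{p(x)U(w)-\nu w\right\},
\end{align}
where $\nu>0$ is chosen so that $\int_0^\infty u=B$. Such a $\nu$ exists. Indeed, $u(x)$ is a continuous, nondecreasing, unbounded function of $p(x)/\nu$ that vanishes when $p(x)U'(0)\leq\nu$, so $\int u$ varies continuously from $0$ to $\infty$ as $\nu$ decreases. For $U(w)=\frac12\ln(1+w)$, the profile is $u(x)=\left(p(x)/(2\nu)-1\right)^+$.

\begin{theorem}\label{thm_power}
Let $G$ be regular and let $U$ be as above. The policy $v(t)=u(W_t)$ is feasible on every energy path, and for every $A\in\mathcal D(G)$ its throughput is at least
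\begin{align}
\Psi\triangleq\int_0^\infty p(x)\,U(u(x))\,dx.
\end{align}
Under $A^*$, no online policy has throughput above $\Psi$. Hence $\Psi$ is the exact maximin throughput over $\mathcal D(G)$.
\end{theorem}

\begin{Proof}
Fix $s<t$ and $L'>L\geq0$. If $r\geq s+L'$ and $W_r\leq L$, then $A(r-L',r]\geq B$ by (\ref{eq_W}). The integral of $A(r-L',r]$ over $s+L'\leq r\leq t$ is at most $L'A(s,t]$. Applying Markov's inequality and letting $L'\downarrow L$, we get
\begin{align}\label{eq_markov}
\left|\{r\in(s,t]:\ W_r\leq L\}\right|\leq L\left(1+\frac{A(s,t]}B\right).
\end{align}
For $0<w<u(0)$, let $L_w\triangleq\sup\{x:u(x)>w\}$. Then $u(x)\leq\int_0^{u(0)}\mathbf 1_{x\leq L_w}\,dw$, and since $u$ is nonincreasing, $\int_0^{u(0)}L_w\,dw=B$. Setting $L=L_w$ in (\ref{eq_markov}) and integrating over $w$ gives (\ref{eq_causal}).

If $A\in\mathcal D(G)$, then $\Prob(W_t>x)\leq G(x)$, because $W_t>x$ implies $\rho_{t-x}>x$. Since $U(u(x))$ is a nondecreasing function of $p(x)$, Lemma~\ref{lem_iron} gives $\E[U(u(W_t))]\geq\E[U(u(Y))]=\Psi$ for every $t$.

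Finally, run any online policy on $A^*$. Its plan at a recharge is a function $\tilde v(x)\geq0$ with $\int\tilde v\leq B$. By (\ref{eq_wf}),
\begin{align}
\int_0^\infty p\,U(\tilde v)\leq\int_0^\infty p\,U(u)+\nu\int_0^\infty(\tilde v-u)\leq\Psi.
\end{align}
The conditional expected utility until the next recharge is therefore at most $\Psi/p(0)$. On average there are $p(0)T$ recharges in $(0,T]$. The utility earned in $[0,T]$ before the first recharge is at most $T\,U(B/T)=o(T)$ by Jensen's inequality. The expected total is thus at most $\Psi T+o(T)$.
\end{Proof}

\section{Numerical Examples}

Solving (\ref{eq_linear}) gives the following minimax average ages over $\mathcal M(1)$, rounded to three decimals.
\begin{center}
\begin{tabular}{c|ccccc}
$B$&1&2&3&5&10\\\hline
$\lambda_B$&0.901&0.591&0.446&0.302&0.169
\end{tabular}
\end{center}
As a source with memory, consider a harvester that alternates between on and off periods, independent and exponential with mean $1$, and that supplies $R$ units per unit time while on. A refill needs $B/R$ units of on time. This is interrupted by $B/R$ off periods on average, and may be preceded by one more. Hence $\theta=1+2B/R$. For $B=R=10$, Theorem~\ref{thm_mean} guarantees an average age of $3\lambda_{10}\approx0.51$. The same policy keeps this guarantee for every other source in $\mathcal M(3)$.

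We next evaluate Theorem~\ref{thm_tail} for three tail bounds.
\begin{itemize}
\item If a refill never takes longer than $L$, then $p$ is uniform on $[0,L]$ and $S^2=L$. The process $A^*$ is periodic, and the scheduled updates are evenly spaced.
\item If $G(x)=(1+x)^{-\beta}$, then $S^2=4\beta/(\beta-1)^2$ for $\beta>1$, and $S=\infty$ for $0<\beta\leq1$.
\item The bound $G(x)=\min\{1,e^{1-x}\}$ allows a dark period of length $1$ followed by an exponential delay. Here $\hat G$ is linear up to the root $x_0\approx2.146$ of $x_0-\ln(1+x_0)=1$, and $S^2=(x_0+2)^2/(1+x_0)\approx5.46$. The policy updates evenly up to offset $x_0$ and slows down afterwards.
\end{itemize}

\section{Conclusions}

We studied status updating when the energy source is known only through its refill time. Under a bound on the conditional mean refill time, Poisson full recharges are exactly least favorable, and the restarted multi threshold policy is exactly minimax for every battery size. Under a regular tail bound, renewal full recharges are exactly least favorable for power control with smooth strictly concave utilities. For average age they are asymptotically least favorable when $S<\infty$, and the minimax age is then asymptotic to $S^2/(2B)$.

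We have not determined the exact minimax age over $\mathcal D(G)$ at finite $B$, where we have only the bounds (\ref{eq_tail}). Our results also assume that updates are delivered at once and without loss. Whether Theorem~\ref{thm_mean} has an analogue for erasure channels or random delays remains open.

\end{document}
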